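# Choosing Sources Too Early: The Worst-Case Multi-Source Gain in Directed Hybrid Software Defined Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a hybrid software defined network (H-SDN), the controller can choose both the replicas that serve a request and the paths that carry it. He and Song optimize these choices jointly in every cycle, and their simulations show a multi-source gain over fixing the sources beforehand. We determine how large this gain can be when the network is directed, the objective is maximum link utilization, and the preselection is as good as possible. With $s$ sourcing nodes and $t$ requesting nodes, the worst-case gain is $\Theta(s\sqrt t)$, hence $\Theta(n^{3/2})$ on $n$ nodes. The upper bound needs only a fixed ranking of sources and fixed destination-based tables. Our main result is that short candidate lists do not improve this exponent. We construct networks with $g$ replicas per object in which discarding even one replica per request costs a factor $n^{3/2}/2^{O(\sqrt{\log n\log g})}$, although the remaining sources and all paths are re-optimized. Consequently, lists of length $\alpha$ have worst-case gain $n^{3/2-o(1)}$ if and only if $\alpha=n^{o(1)}$. Superlinear gains require asymmetric capacities.**

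***Index Terms*—Traffic engineering, hybrid SDN, source redirection, oblivious routing, lower bounds**

## I. Introduction

### A. Source Redirection: The Extra Freedom in H-SDN

A request in an H-SDN names an object, and any node that stores the object may serve it. He and Song [1] therefore treat traffic engineering (TE) as a joint problem of source redirection and flow routing. They give approximation schemes for the maximum link utilization in two modes. The *barrier* mode reserves capacity for SDN traffic, while the *hybrid* mode shares links with background traffic. The resulting flows are installed as destination-based splitting tables.

To measure the value of source redirection, they compare their scheme with a variant that ties each request to its nearest replica and optimizes only the paths. They call the improvement the *multi-source gain* and evaluate it by simulation.

### B. Traffic Engineering with Preselected Sources

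Joint optimization keeps every replica of every requested object under consideration. A natural simplification is to decide in advance. If sources are fixed, the requests collapse into an ordinary traffic matrix. If each request keeps a short list of candidates, the controller retains some freedom and has fewer replicas to examine at each step.

This raises two questions about the limits of [1]. How large can the multi-source gain be when the nearest-replica baseline is replaced by the best possible one? Can short lists preserve near-optimal TE, or at least remove most of the loss?

### C. Contributions

We answer both questions for directed networks with $n$ nodes, of which $s$ store objects and $t$ issue requests. Our lower bounds use no background traffic, so they apply to both modes.

Firstly, we give a network with two replicas per object in which every fixed choice of sources, even a fractional one, loses a factor $s\sqrt t/4$. Paths may be re-optimized after the demands are known.

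Secondly, we match this bound within a constant factor. One convex program yields a ranking of the sources and a loop-free splitting table for each destination. They lose at most $s\sqrt t$ in the barrier mode, for every placement of objects. Keeping the top $\alpha$ replicas and re-optimizing loses at most $1+s\sqrt t/\alpha$ in either mode.

Thirdly, and mainly, we prove that lists of length $\alpha$ can lose
$$n^{3/2}\big/2^{O(\sqrt{\log n\,\log(\alpha+1)})}$$
even if each object has only $\alpha+1$ replicas. Thus lists of constant, polylogarithmic or any subpolynomial length have the same worst-case exponent as a single source. For each fixed $\epsilon>0$, polynomially many objects suffice to force a loss of $n^{3/2-\epsilon}$ on lists of length $n^{\Omega(\epsilon^2)}$.

Section II reviews earlier work and Section III defines the model. Sections IV, V and VI prove the three results in turn, and Section VII closes with open questions.

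## II. Related Works

Jiang *et al.* [2] showed that separating server selection from TE can be suboptimal. They study the interaction of two optimizers. We bound the loss of the best selection made before demands are known.

Oblivious routing fixes paths in advance. In directed networks, Azar *et al.* [3] proved a lower bound of $\Omega(\sqrt n)$, which Ene *et al.* [4] raised to $\Omega(n)$. Chiesa *et al.* [5] proved $\Omega(n)$ for loop-free destination-based tables. Our bounds are superlinear and leave the paths unrestricted. Hajiaghayi *et al.* [6] gave an $O(\sqrt k\,n^{1/4}\log n)$ upper bound for $k$ commodities. Applying it here adds a super source for each object, so the guarantee deteriorates with the number of objects. Ours does not. In undirected networks, a few preselected paths per pair give polylogarithmic ratios on $\{0,1\}$-demands [7]. We show that preselected sources in directed networks behave very differently.

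The closest work on candidate lists concerns load-balancing sparsifiers, which prune the client–server graph of an assignment problem. For $r$ clients, Konrad and Rosén [8] obtained ratio $r^{1/3}$ with $2r$ edges. Assadi *et al.* [9] proved an $r^{1/4-o(1)}$ lower bound for near-linear size, and Hoppenworth *et al.* [10] gave further bounds. That problem is source selection on a star, where the ratio never exceeds the number of servers. We measure the loss against network size, and exceed the linear limit by exploiting links shared between destinations. We do not improve their bounds as functions of $r$.

Several of our tools are borrowed.

- The averaging in Section IV follows [3].
- The request blocks in Section VI follow the matching-contractor argument of [9]. That work also uses set families with small intersections, as in [11].
- Forcing unique paths by placing steps on a sphere goes back to Behrend [12] and Hesse [13]; see [14] for later product constructions. Our variant gives each layer its own direction of congestion.
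- The program in Section V is a Euclidean form of proportional fairness [15], motivated by ellipsoidal approximation as in [16].

## III. Source Rules and the Multi-Source Gain

### A. System Model and Notations

We use the model of [1]. The network is a directed graph $G=(V,E)$ with capacities $c(e)>0$ and background traffic $b(e)\ge0$. Each object $k$ of a catalog $O$ is stored at a set $S_k$ of sourcing nodes. Request $(i,k)$ asks for object $k$ at node $i$ with demand $d_i^k$. We omit requests that are served locally, and assume that some replica can reach $i$. Logarithms are binary unless written $\ln$.

Table I. Basic notations.

| Notation | Definition |
|---|---|
| $n,\ s,\ t$ | Numbers of nodes, sourcing nodes and requesting nodes |
| $S_k$ | Replica set of object $k$ |
| $\mathcal P_i^k$ | Simple paths from $S_k$ to $i$ |
| $\lambda^*(d)$ | Jointly optimal utilization for demands $d$ |
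| $\alpha$ | Maximum length of a candidate list |
| $g$ | Replicas per object in Section VI |

The joint optimum $\lambda^*(d)$ is the value of
$$\begin{aligned}\min_{x\ge0}\ &\lambda\\ \text{s.t. }&\sum_{P\ni e}x(P)+b(e)\le\lambda c(e),\quad\forall e\in E\\ &\sum_{P\in\mathcal P_i^k}x(P)=d_i^k,\quad\forall (i,k),\end{aligned}\tag{1}$$
where each request has its own path variables. This is the hybrid mode. The barrier mode is the case $b=0$, with $c$ denoting the reserved capacities.

### B. Static Rules and List Rules

A *source rule* is chosen with knowledge of the network and the catalog, but before the demands. It may be randomized.

- A *static rule* prescribes, for each $(i,k)$, the fraction of the demand served by each replica.
- An *$\alpha$-list rule* retains, for each $(i,k)$, at most $\alpha$ replicas. The controller later divides the demand among them as it wishes.

In both cases the controller then solves (1) exactly, subject to the rule. If $\lambda(d)$ is the resulting value, the *gain* over the rule is
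$$\sup_{d\ne0}\ \mathbb E[\lambda(d)]\,/\,\lambda^*(d).$$
The nearest-replica baseline of [1] is both a static rule and a 1-list rule.

## IV. Lower Bound for Static Rules

### A. A Grid of Destinations

Let $s$ be even, $t=q^2$ and $b=0$. Arrange the requesting nodes in a $q\times q$ grid. Give every row and every column a hub, with a link of capacity $s/2$ to each of its $q$ grid nodes. There are $s/2$ *row sources*, each with a unit link to every row hub. There are also $s/2$ *column sources*, each with a unit link to every column hub. For every row source $j$ and column source $j'$, one object is stored at $\{j,j'\}$.

Fix a static rule and average over all requests $(i,\{j,j'\})$. By symmetry, we may assume that column sources serve an expected fraction of at least $1/2$. Group the requests by $j'$ and the column of $i$. Every group has $qs/2$ members, and in some group the average fraction is at least $1/2$. Give the members of that group unit demands.

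All traffic served by $j'$ crosses its unit link to the column hub, so $\mathbb E[\lambda(d)]\ge qs/4$. Now serve the same requests from their row sources instead. The destinations lie in distinct rows, so each unit link carries at most one request. Each link out of a hub carries at most $s/2$. Hence $\lambda^*(d)\le1$, which proves the following.

**Theorem 1.** *For even $s$ and square $t$, there is a directed network with $s+t+2\sqrt t$ nodes and two replicas per object on which the gain over every static rule is at least $s\sqrt t/4$.*

### B. Symmetric Capacities

The one-way links above are essential. Suppose that $b=0$ and that every link has a reverse link of equal capacity. Let $\kappa_{ji}$ be the maximum flow value from $j$ to $i$. Serve each request from a replica maximizing $\kappa_{ji}$, along a scaled maximum flow.

If the joint optimum sends $u_{ji}$ from $j$ to $i$, this routing has utilization at most $\sum u_{ji}/\kappa_{ji}$, summed over pairs with $u_{ji}>0$. By the Gomory–Hu theorem [17], some family of at most $n-1$ cuts contains a minimum cut for every pair of nodes. Charge each pair to such a cut. The pairs charged to one cut all cross it, in one of two directions, so they contribute at most $2\lambda^*(d)$. The gain is therefore at most $2(n-1)$.

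Conversely, take a star with unit capacities whose center issues the requests. Store one object at every pair of its $n-1$ leaves. Under any static rule, some leaf serves on average at least half of each of its $n-2$ objects. Request exactly these objects with unit demands. That leaf carries at least $(n-2)/2$ in expectation, whereas the other replicas can serve them with utilization $1$.

**Proposition 1.** *In the barrier mode on symmetric networks with $n\ge3$ nodes, the worst-case gain over the best static rule lies between $(n-2)/2$ and $2(n-1)$. A 1-list rule achieves the upper bound.*

## V. Algorithm for Preselecting Sources

### A. Proposed Algorithm

Let $\Pi$ be the set of pairs $(j,i)$ such that sourcing node $j$ can reach requesting node $i\ne j$. Let $s_i\le s$ be the number of pairs with destination $i$, and ignore destinations with $s_i=0$. Consider the convex program
$$\begin{aligned}\max_{H,w\ge0}\ &\sum_{(j,i)\in\Pi}\ln w_{ji}\\ \text{s.t. }&H_i\text{ is a flow to }i\text{ with supply }w_{ji}\text{ at each }j,\quad\forall i\\ &\sum_iH_i(e)^2\le c(e)^2,\quad\forall e\in E.\end{aligned}\tag{2}$$
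Its feasible set is compact and contains a point with all $w_{ji}>0$, so an optimum exists.

**Algorithm 1: Rankings and splitting tables**

1. Solve (2) and cancel all directed cycles in each $H_i$.
2. At every node, split the traffic for $i$ among outgoing links in proportion to $H_i(e)$.
3. At destination $i$, rank the sources by decreasing $w_{ji}$.
4. For request $(i,k)$, retain the $\alpha$ highest-ranked replicas that can reach $i$, or all of them if there are fewer.

Cycle cancellation preserves feasibility and the supplies. The tables are therefore loop-free, and they fit the protocol of [1]. Neither the tables nor the rankings depend on the catalog or the background traffic.

### B. Correctness and Approximation

If every source $j$ injects $w_{ji}$ towards $i$, the tables reproduce $H_i$, by induction in topological order. Link loads are linear and monotone in the injections. Thus, for any $y\ge0$,
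$$\text{injections of at most }y\,w_{ji}\text{ at every }j\text{ put at most }y\,H_i(e)\text{ on }e.\tag{3}$$

Fix demands $d$ and an optimal solution of (1). By scaling $d$ and $b$, assume $\lambda^*(d)=1$. Let $F_i$ be the flow of this solution towards $i$, and let $u_{ji}$ be its supply at $j$. Define
$$y_i\triangleq\sum_j u_{ji}/w_{ji}.$$

We bound these numbers by perturbing the optimum of (2). For $\gamma_i\ge0$ and $0\le\zeta<1$, put
$$H_i^\zeta=\frac{(1-\zeta)H_i+\zeta\gamma_iF_i}{\sqrt{1-\zeta+\zeta\gamma_i^2}}.$$
The Cauchy–Schwarz inequality gives
$$H_i^\zeta(e)^2\le(1-\zeta)H_i(e)^2+\zeta F_i(e)^2.$$
Since $\sum_iF_i(e)^2\le(\sum_iF_i(e))^2\le c(e)^2$, the perturbed flows are feasible for (2). Their supplies are
$$\frac{(1-\zeta)w_{ji}+\zeta\gamma_iu_{ji}}{\sqrt{1-\zeta+\zeta\gamma_i^2}}.$$
The right derivative of the objective at $\zeta=0$ cannot be positive, so
$$\sum_i\Big(\gamma_iy_i-\frac{s_i}2(1+\gamma_i^2)\Big)\le0.$$
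Taking $\gamma_i=y_i/s_i$ yields $\sum_iy_i^2/s_i\le\sum_is_i$, and hence $\sum_iy_i^2\le s^2t$. A second application of Cauchy–Schwarz gives
$$\sum_iy_iH_i(e)\le s\sqrt t\;c(e),\quad\forall e\in E.\tag{4}$$

First let $\alpha=1$, and send every request from its retained replica through the tables. A unit that the optimum serves from $j$ now comes from some $j'$ with $w_{j'i}\ge w_{ji}$. The new injections $u'$ therefore satisfy $\sum_{j'}u'_{j'i}/w_{j'i}\le y_i$, and in particular $u'_{j'i}\le y_iw_{j'i}$. By (3) and (4), SDN traffic has utilization at most $s\sqrt t$. Background traffic adds at most $1$.

For general $\alpha$, leave in place all optimal traffic that comes from retained replicas. Together with the background, it has utilization at most $1$. Divide each remaining unit equally among the $\alpha$ retained replicas, and send it through the tables.

If that unit came from $j$, each retained replica $j'$ has $w_{j'i}\ge w_{ji}$. The unit thus adds at most $1/(\alpha w_{ji})$ to the ratio of the injection at $j'$ to $w_{j'i}$. In total, $j'$ injects at most $(y_i/\alpha)w_{j'i}$ into the tables. By (3) and (4), this adds at most $s\sqrt t/\alpha$ to the utilization. We have proved the following.

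**Theorem 2.** *For every directed network, catalog and background traffic, the gain over the $\alpha$-list rule of Alg. 1 is at most $1+s\sqrt t/\alpha$. For $\alpha=1$, the fixed tables achieve this bound without any re-optimization, and they achieve $s\sqrt t$ in the barrier mode.*

### C. Running Time

An exact solution of (2) is unnecessary. For $0<\omega\le1$, standard convex programming [18] finds in polynomial time a feasible solution $w'$ whose objective is within $\omega^2/8$ of the optimum. Write $f_{ji}=w'_{ji}/w_{ji}$. Optimality of $w$ gives $\sum(f_{ji}-1)\le0$, so
$$\sum(f_{ji}-1-\ln f_{ji})\le\omega^2/8.$$
The function $f-1-\ln f$ is nonnegative and decreases on $(0,1]$. At $f=1/(1+\omega)$ it equals $\int_0^\omega v(1+v)^{-2}\,dv\ge\omega^2/8$. Hence $w'_{ji}\ge w_{ji}/(1+\omega)$ for all pairs.

Each $y_i$ thus grows by a factor of at most $1+\omega$. The rest of the analysis uses only feasibility, so Theorem 2 holds for the computed solution up to this factor.

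## VI. Lower Bound for List Rules

In the grid, a column of destinations is cheap for one replica and expensive for the other. To defeat longer lists, we need sets of requests that are cheap for one replica and expensive for *all* the others.

We build $g$ planes, one per replica, and associate a direction in the space of destinations with each of $g$ layers. Plane $\tau$ will have a bottleneck in every one of these directions except the $\tau$th. The difficulty is to prevent traffic from bypassing these bottlenecks while using few nodes. Throughout this section, $b=0$.

### A. Proposed Network

Fix integers $g\ge2$ and $q,\nu\ge1$. For $A,B\in\{0,\dots,q-1\}^\nu$, each of the integers $\|A\|^2$, $\langle A,B\rangle$ and $\|B\|^2$ takes at most $\nu q^2$ values. Hence all three are constant on some set $Z$ of pairs $(A,B)$ with
$$|Z|\ge q^{2\nu}/(\nu q^2)^3.$$
For $h=0,\dots,g$, define the set of *steps*
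$$\mathcal A_h\triangleq\{A+hB:(A,B)\in Z\}.$$
All vectors in $\mathcal A_h$ have the same Euclidean length, and their entries lie in $[0,(g+1)q)$.

By Bertrand's postulate, there is a prime $M$ with $(g+1)^3q<M\le2(g+1)^3q$. Let $\mathbb F$ be the field of order $M$, and put $X=\mathbb F^\nu\times\mathbb F^\nu$ and $N=|X|=M^{2\nu}$. As a subset of $X$, the set $Z$ has density
$$\mu\ge\big(2(g+1)^3\big)^{-2\nu}(\nu q^2)^{-3}.\tag{5}$$

A *plane* has levels $0,\dots,g+1$, each a copy of $X$. For every $h\in\{0,\dots,g\}$, $p\in X$ and $a\in\mathcal A_h$, it has a link of *layer* $h$ from node $p+(a,ha)$ of level $h+1$ to node $p$ of level $h$.

The network consists of planes $1,\dots,g$, which share level $0$ and are otherwise disjoint. Level $0$ holds the requesting nodes, and the top levels hold the sourcing nodes. In plane $\sigma$, links of layers $0$ and $\sigma$ have capacity $\sqrt N$. All other links have capacity $1$. There are at most $(g+1)^2N$ nodes.

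### B. Unique Paths and Shared Links

For $i\in X$ and $z=(A,B)\in Z$, let $P_\sigma(i,z)$ be the path from the top of plane $\sigma$ to $i$ that uses step $a_h=A+hB$ in layer $h$. We call these paths *canonical*.

*1) Uniqueness:* Consider any path with the same endpoints as $P_\sigma(i,z)$. It stays in plane $\sigma$ and uses one step $a'_h\in\mathcal A_h$ in each layer. Equality of the endpoints gives
$$\sum_h(a'_h-a_h)=0,\qquad\sum_hh\,(a'_h-a_h)=0\tag{6}$$
modulo $M$. The entries of both sums have absolute value below $(g+1)^3q<M$, so (6) also holds over the integers.

Take the inner product of the first equation with $A$ and of the second with $B$, and add. This gives $\sum_h\langle a'_h-a_h,a_h\rangle=0$. Since $\|a'_h\|=\|a_h\|$,
$$\sum_h\|a'_h-a_h\|^2=\sum_h\big(\|a'_h\|^2-\|a_h\|^2\big)-2\sum_h\langle a'_h-a_h,a_h\rangle=0.$$
Thus a canonical path is the only path between its endpoints.

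*2) Shared Links:* Within its plane, the layer-$\ell$ link of $P_\sigma(i,z)$ is identified by its head and its step, that is, by
$$\Lambda_\ell(i,z)\triangleq\Big(i+\sum_{h=0}^{\ell-1}\big(A+hB,\ h(A+hB)\big),\ \ A+\ell B\Big).$$
This formula defines an $\mathbb F$-linear map on all of $X\times X$.

To find its kernel, write $B=v$. The second component vanishes exactly when $A=-\ell v$. The first then vanishes exactly when $i=\sum_{h<\ell}(\ell-h)(v,hv)$. Define the pairs of scalars
$$\theta_\ell\triangleq\Big(\tbinom{\ell+1}2,\tbinom{\ell+1}3\Big),\qquad\phi_\ell\triangleq(-\ell,1),$$
and let a pair of scalars act by $(f,f')v=(fv,f'v)$. Evaluating the sum gives
$$\ker\Lambda_\ell=\{(\theta_\ell v,\phi_\ell v):v\in\mathbb F^\nu\}.\tag{7}$$

This kernel has $\sqrt N$ elements. Moreover, $\theta_\ell=\binom{\ell+1}2\,(1,(\ell-1)/3)$, and $M$ is a prime larger than $\max(3,g+1)$. Hence $\theta_1,\dots,\theta_g$ are pairwise linearly independent over $\mathbb F$.

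### C. Catalog and Requests

*1) Rounding into $Z$:* The linear structure (7) is defined on all of $X$, but only parameters in $Z$ give canonical paths. Let $Q=\lfloor\mu^{-1}\ln N\rfloor+1$, and draw $r_1,\dots,r_Q\in X$ uniformly and independently. For fixed $x\in X$, the probability that no $x+r_m$ lies in $Z$ is $(1-\mu)^Q<1/N$. We can therefore fix shifts that work for every $x$.

Let $\mathrm{rd}(x)=x+r_m$ for the first $m$ with $x+r_m\in Z$. Every element of $Z$ has at most $Q$ preimages under this map.

*2) Objects:* Let $\beta=\lfloor\log N\rfloor$ and fix an injection $\iota:\{0,1\}^\beta\to X$. Take sets $J_1,\dots,J_g\subseteq\{1,\dots,U\}$ of size $\beta$ whose pairwise intersections have size at most $\rho$. Disjoint sets are one valid choice. Overlapping sets will serve only to shrink the catalog.

The objects are the triples $k=(i,x,\xi)\in X\times X\times\{0,1\}^U$. For each plane $\sigma$, put
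$$z_\sigma(k)\triangleq\mathrm{rd}\big(x+\iota(\xi|_{J_\sigma})\big).$$
Replica $\sigma$ of object $k$ is stored at the first node of $P_\sigma(i,z_\sigma(k))$. Only node $i$ will request this object, so we identify objects with requests.

*3) Blocks:* Let $\tau\in\{1,\dots,g\}$. Fix $i_0,x_0\in X$ and the bits of $\xi$ outside $J_\tau$. The corresponding *$\tau$-block* consists of the objects
$$(i_0+\theta_\tau v,\ x_0+\phi_\tau v,\ \xi),\qquad v\in\mathbb F^\nu,\quad\xi|_{J_\tau}\in\{0,1\}^\beta.\tag{8}$$
For each $\tau$, these blocks partition the catalog into sets of size
$$K=2^\beta\sqrt N\ge N^{3/2}/2.$$
The demand vector of a block gives unit demand to its members and zero to all other requests.

### D. The Cost of Discarding a Replica

Fix a $\tau$-block, and let $d$ be its demand vector.

*1) Plane $\tau$ Carries the Block:* Serve every request from replica $\tau$. In (8), the destination determines $v$. For fixed $v$, distinct requests have distinct values of $x+\iota(\xi|_{J_\tau})$. Hence at most $Q$ requests use any given pair $(i,z)$.

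By (7), a link is used by at most $\sqrt N$ pairs $(i,z)$. Links of layers $0$ and $\tau$ therefore have utilization at most $Q$.

Now suppose that two pairs used by the block share a link of layer $\ell\notin\{0,\tau\}$. By (7), their difference is $(\theta_\ell v',\phi_\ell v')$ for some $v'$. By (8), their destinations differ by $\theta_\tau v''$ for some $v''$. Since $\theta_\ell$ and $\theta_\tau$ are linearly independent, $\theta_\ell v'=\theta_\tau v''$ forces $v'=0$. The two pairs are thus equal, so the link carries at most $Q$ requests. Altogether,
$$\lambda^*(d)\le Q.\tag{9}$$

*2) All Other Planes Are Congested:* Let $\sigma\ne\tau$. By uniqueness, all traffic from replica $\sigma$ follows its canonical path. For the request in (8), the layer-$\tau$ link of that path is
$$\Lambda_\tau\big(i_0+\theta_\tau v,\ x_0+\phi_\tau v+\iota(\xi|_{J_\sigma})+r_m\big)=\Lambda_\tau\big(i_0,\ x_0+\iota(\xi|_{J_\sigma})+r_m\big)$$
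for some $m\le Q$, where the equality follows from (7).

Within the block, $\xi|_{J_\sigma}$ takes at most $2^\rho$ values. So at most $2^\rho Q$ links occur, and they have unit capacity because $\tau\notin\{0,\sigma\}$. Over all planes $\sigma\ne\tau$, this gives fewer than $g2^\rho Q$ unit links that intercept all traffic not served by replica $\tau$. If $Y$ requests of the block have discarded replica $\tau$, then
$$\lambda(d)\ge\frac{Y}{g2^\rho Q}.\tag{10}$$

*3) Averaging:* A $(g-1)$-list rule discards at least one replica of every request. Choose $\tau$ uniformly, and then choose a uniform $\tau$-block. Given $\tau$, a uniform member of this block is a uniform object of the catalog. Hence $\mathbb E[Y]\ge K/g$.

Some fixed block therefore has $\mathbb E[Y]\ge K/g$, where the expectation is now over the randomness of the rule alone. By (9) and (10), the gain over the rule is at least
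$$\frac{N^{3/2}}{2g^2\,2^\rho Q^2}.\tag{11}$$

### E. Choice of Parameters

Given $2\le g\le n$, put
$$\Delta=\sqrt{\log n\log g},\qquad\nu=\Big\lceil\sqrt{\log n/\log g}\,\Big\rceil.$$
Then $\log g\le\Delta$ and $\nu\le\nu\log g\le2\Delta$. Let $q$ be the largest integer such that
$$(g+1)^2\big(2(g+1)^3q\big)^{2\nu}\le n.\tag{12}$$
At $q=1$, the left side is $2^{O(\Delta)}$. Thus $q\ge1$ whenever $g\le n^{\delta_0}$, for a small absolute constant $\delta_0>0$. By (12), the network has at most $n$ nodes.

Maximality of $q$ gives $n<(g+1)^2(4M)^{2\nu}$, so $N\ge n\,2^{-O(\Delta)}$. Also, $\log q\le(\log n)/(2\nu)\le\Delta/2$. Then (5) gives $\mu\ge2^{-O(\Delta)}$, and since $\Delta\ge\sqrt{\log n}$, we obtain $Q\le2^{O(\Delta)}$. The bound (11) becomes
$$n^{3/2}\,2^{-\rho-O(\Delta)}.\tag{13}$$

It remains to choose the sets $J_\sigma$. Disjoint sets give $\rho=0$ and $U=g\beta$, so the catalog has at most $n^{g+2}$ objects.

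To keep the catalog polynomial when $g$ grows, fix $0<\epsilon<1$ and put $\rho=\lceil(\epsilon/2)\log n\rceil$ and $L=\lceil6\beta/\rho\rceil$. A random word in $\{1,\dots,L\}^\beta$ agrees with a given word in at least $\rho$ positions with probability at most
$$\tbinom\beta\rho L^{-\rho}\le\Big(\frac{3\beta}{\rho L}\Big)^\rho\le2^{-\rho}.$$
For $g\le2^\rho$, we can thus choose $g$ words greedily so that any two agree in fewer than $\rho$ positions.

Let $J_\sigma$ be the set of (position, letter) pairs of the $\sigma$th word. Then $U=\beta L=O(\epsilon^{-1}\log n)$, and the catalog has $N^22^U=n^{O(1/\epsilon)}$ objects. If $g\le n^{\delta_0\epsilon^2}$ and $\delta_0$ is small enough, then $g\le2^\rho$ and (13) is at least $n^{3/2-\epsilon}$. This completes the proof of our main result.

**Theorem 3.** *There are absolute constants $C,\delta_0>0$ with the following property. For $2\le g\le n^{\delta_0}$, there is a directed acyclic network with at most $n$ nodes such that:*

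*(a) For some catalog of at most $n^{g+2}$ objects with $g$ replicas each, the gain over every $(g-1)$-list rule is at least $n^{3/2}\,2^{-C\sqrt{\log n\log g}}$.*

*(b) If $0<\epsilon<1$ and $g\le n^{\delta_0\epsilon^2}$, then for some catalog of $n^{O(1/\epsilon)}$ objects with $g$ replicas each, the gain over every $(g-1)$-list rule is at least $n^{3/2-\epsilon}$.*

*Both statements hold for randomized rules, with unit demands and no background traffic.*

Finally, let $\Gamma_\alpha(n)$ be the worst-case gain over the best $\alpha$-list rule in the barrier mode, taken over all catalogs and all directed networks with at most $n$ nodes. Theorem 2 bounds it from above, and Theorem 3(a) with $g=\alpha+1$ bounds it from below. When $\alpha+1>n^{\delta_0}$, that lower bound is at most $1$ after enlarging $C$, so it holds trivially.

**Corollary 1.** *For $n\ge2$ and $1\le\alpha\le n$,*
$$n^{3/2}\,2^{-O(\sqrt{\log n\,\log(\alpha+1)})}\ \le\ \Gamma_\alpha(n)\ \le\ 1+n^{3/2}/\alpha.$$
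*In particular, $\Gamma_\alpha(n)=n^{3/2-o(1)}$ if and only if $\alpha=n^{o(1)}$.*

## VII. Concluding Remarks

In directed networks, the multi-source gain of [1] over the best static rule can reach $\Theta(n^{3/2})$ and no more. Candidate lists of subpolynomial length leave this exponent unchanged. Hence no scheme that preselects such lists can retain the near-optimality guarantee of [1] on all directed networks, however well it optimizes afterwards. These are worst-case statements, and they do not predict the gain on typical topologies.

Two gaps remain. For $\alpha=n^\delta$ with fixed $0<\delta<1$, our bounds place the exponent between $3/2-O(\sqrt\delta)$ and $3/2-\delta$. For $\alpha=2$, we do not know whether the subpolynomial factor in Theorem 3 is necessary.
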